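# Optimal balanced splitting of unsorted weighted intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ intervals with non-negative weights, the interval splitting problem asks for $k$ points that divide the line so that the largest total weight meeting any one segment is as small as possible. Cao, Li, Li and Wang solved it in $O(n\log n)$ time. We give a deterministic $O(n\log(k+1))$ time algorithm for unsorted input, and a matching lower bound for algebraic computation trees for all $k\le 2n$. We also show that linear time suffices once the endpoints are divided into $k^{1+o(1)}$ approximate quantile groups. Consequently, $(2+o(1))n\log_2k$ comparisons suffice as $k\to\infty$. For $k\le n/2$ this constant is optimal among comparison algorithms that report the optimal cost and splitters at endpoints. For integer input on the word RAM, we obtain deterministic $O(n)$ time when $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

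*Keywords:* Interval splitting; Min-max partitioning; Parametric search; Multiple selection; Lower bounds

## 1. Introduction

Let $\mathcal I$ be a set of $n$ closed intervals $[l_i,r_i]$ on the real line, with $l_i<r_i$ and weights $w_i\ge0$. The intervals come in arbitrary order and may share endpoints. Points $x_1<\dots<x_k$, called *splitters*, divide the line into $k+1$ open segments. The *cost* of a segment is the total weight of the intervals that meet it. In the *interval splitting* problem we must place the splitters so as to minimize the largest cost. We write $C_{opt}$ for this minimum.

An extra splitter never increases a cost, so we allow solutions with fewer than $k$ splitters. More than $2n$ splitters are never useful, so we assume $1\le k\le 2n$. Logarithms are to base 2.

Le et al. [13] solved the problem for unit weights in $O(n\log n)$ time, and Cao et al. [5] obtained the same bound for arbitrary weights. Both algorithms sort the endpoints. We show that much less order information is needed. All our algorithms are deterministic.

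1. The problem can be solved in $O(n\log(k+1))$ time (Theorem 2). This is optimal for algebraic computation trees, even if only $C_{opt}$ is required (Theorem 4).
2. There is a number $M=k^{1+o(1)}$, independent of $n$, such that $O(n)$ time suffices once the endpoints are divided into consecutive groups of size $O(1+n/M)$ (Theorem 3).
3. For $k\ge4$, the problem can be solved with $2n\log k+O(n\sqrt{\log k\log\log k})$ comparisons (Corollary 1). For $16\le k\le n/2$, a comparison algorithm that reports $C_{opt}$ and an ordered list of splitters at endpoints needs $2n\log k-O(n\log\log k)$ comparisons (Theorem 5).
4. For integer input on the word RAM with $k\le n^{1-\varepsilon}$, the problem can be solved in $O(n\log(2/\varepsilon))$ time (Corollary 2).

Except in item 4, coordinates are only compared, and weights are only added, subtracted and compared.

### 1.1. Applications and related work

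The problem arises when the records of a temporal or multi-version database are distributed over machines by time range [5,13]. There, $k+1$ is the number of machines and is usually far smaller than $n$.

With sorted endpoints, interval splitting is a min-max partition problem on a sequence with a monotone cost. Frederickson [7] (see also [8]) solved the additive version in linear time, and Fournier and Vigneron [6] extended his method to monotone costs. Their result already gives $O(n)$ time for interval splitting *after sorting*. Thus the bound to beat is the cost of sorting. This is $\Theta(n\log n)$ with comparisons. On the word RAM, the algorithms of [9] and [11] take $O(n\log\log n)$ deterministic and $O(n\sqrt{\log\log n})$ expected time, respectively.

Other algorithms for sorted sequences make few cost evaluations when $k$ is small. Nicol's search [15] makes $O(k^2\log^2n)$ of them, and it also applies to monotone costs [1]. Han, Narahari and Choi [10] obtained $O(n+k^{1+\varepsilon})$ time for additive costs. One can run Nicol's search on lazily sorted data, in the manner of Karp, Motwani and Raghavan [12], to get $O(n\log k+n\log\log n)$ time. This matches item 1 for $k\ge\log n$. It gives neither item 1 for all $k$ nor the bounds in items 2 and 3.

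For unsorted input, the closest work we know is by Bhattacharya, Das and Kameda [3]. They fit a $k$-step function to weighted points in $O(k^{2k}n)$ time by prune-and-search. Like them, we solve subproblems on prefixes and submit the resulting values to a feasibility test.

### 1.2. Our approaches

We follow the greedy algorithm at the unknown optimal value, as in parametric search [14,15], but we locate each greedy splitter only up to a bucket of endpoints. To locate the next splitter, it is enough to solve instances in which everything outside the buckets already found is contracted. With $O(k^3)$ buckets, all these instances together have at most half the size of the input. This gives item 1.

For item 2 we can afford only $k^{1+o(1)}$ greedy steps on the input. We treat the splitters in blocks, recursively, an idea that appears in [10]. Here a new difficulty arises, because the positions are known only approximately. We resolve it by locating all splitters of a block at once, with a binary search on the *sum* of their approximate ranks.

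Section 2 restates the problem in a form that is closed under contraction. Section 3 treats the decision problem on partially sorted input, Section 4 contains the optimization algorithms, and Section 5 proves the lower bounds.

## 2. Preliminaries

A *chain* is a set of $N\ge1$ items, each with a distinct key and a pair $(a,b)$ of non-negative weights. Let $e_1,\dots,e_N$ be the items in key order. This order is not given to the algorithm. The integers $0,\dots,N$ are called *cuts*. Let $A(t)$ and $B(t)$ be the sums of the $a$-weights and of the $b$-weights of $e_1,\dots,e_t$. We require that $A(t)\ge B(t)$ for every $t$. Define

$$c(s,t)=A(t)-B(s)\quad\text{for }s<t,\qquad c(s,s)=0 .$$

This function is non-negative and *monotone*: $c(s',t')\le c(s,t)$ whenever $s\le s'\le t'\le t$.

A *$j$-partition* of a cut $y$ is a sequence of cuts $0=t_0\le\dots\le t_j=y$. Its cost is $\max_i c(t_{i-1},t_i)$, and $\mathrm{OPT}_j(y)$ is the least such cost. The *optimal value* of the chain for $p$ pieces is $\lambda^*=\mathrm{OPT}_p(N)$.

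The chain of $\mathcal I$ has one item for each of the $N=2n$ endpoints. The left endpoint of interval $i$ has weights $(w_i,0)$ and its right endpoint has weights $(0,w_i)$. Keys are ordered by coordinate. Ties are broken by placing right endpoints before left endpoints, and then by index.

**Lemma 1.** *For this chain and $p=k+1$, we have $C_{opt}=\lambda^*$. An optimal $p$-partition of $N$ gives optimal splitters, each at an endpoint.*

**Proof.** Let $L(y)$ be the weight of the intervals with $l_i<y$, and let $R(x)$ be the weight of those with $r_i\le x$. A segment $(x,y)$ has cost $L(y)-R(x)$.

For a point $x$, the endpoints strictly left of $x$ together with the right endpoints at $x$ form a prefix of the chain. Its length $t(x)$ satisfies $A(t(x))=L(x)$ and $B(t(x))=R(x)$. Hence any splitters give a partition of no larger cost.

Conversely, take a partition and delete its repeated cuts. For each remaining cut $t$ with $0<t<N$, put a splitter at the coordinate $x$ of $e_t$. Then $L(x)\le A(t)$ and $R(x)\ge B(t)$. So every non-empty segment costs at most as much as the corresponding piece. Coinciding splitters are merged. □

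For $\lambda\ge0$, the *greedy cuts* are $g_0(\lambda)=0$ and

$$g_j(\lambda)=\max\{t\ge g_{j-1}(\lambda): c(g_{j-1}(\lambda),t)\le\lambda\}.$$

For $\lambda>0$, the *strict* greedy cuts $g_j^<(\lambda)$ are defined in the same way with "$<\lambda$" in place of "$\le\lambda$". The next lemma is standard.

**Lemma 2.** *We have $g_j(\lambda)\ge y$ if and only if $\mathrm{OPT}_j(y)\le\lambda$. For $\lambda>0$, we have $g^<_j(\lambda)\ge y$ if and only if $\mathrm{OPT}_j(y)<\lambda$.*

**Proof.** If $g_j(\lambda)\ge y$, the cuts $\min\{g_i(\lambda),y\}$ form a $j$-partition of $y$ of cost at most $\lambda$.

Conversely, let $t_0,\dots,t_j$ be such a partition, and suppose that $g_{i-1}(\lambda)\ge t_{i-1}$. Either $g_{i-1}(\lambda)\ge t_i$, or monotonicity gives $c(g_{i-1}(\lambda),t_i)\le\lambda$. In both cases $g_i(\lambda)\ge t_i$, and the claim follows by induction. The strict version has the same proof. □

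Let $Z$ be a set of cuts of a chain $S$ with $0\in Z$ and $y=\max Z>0$. The *contraction* $S[Z]$ has one item for each two consecutive members $s<t$ of $Z$. This item has the key of $e_t$ and the weights $(A(t)-A(s),\,B(t)-B(s))$. Contraction preserves $A$ and $B$ at the cuts of $Z$. Hence $S[Z]$ is a chain, and its partitions correspond, with equal costs, to the partitions of $y$ that use only cuts of $Z$.

**Lemma 3.** *Let $\mu$ be the optimal value of $S[Z]$ for $j$ pieces, and let $y=\max Z$. Let $\lambda\ge0$ be such that each $g_i(\lambda)$ with $i<j$ belongs to $Z$ or exceeds $y$. Then $g_j(\lambda)\ge y$ if and only if $\mu\le\lambda$.*

**Proof.** If $g_j(\lambda)\ge y$, then all the cuts $\min\{g_i(\lambda),y\}$ with $i\le j$ lie in $Z$, so $\mu\le\lambda$. If $\mu\le\lambda$, then $\mathrm{OPT}_j(y)\le\mu\le\lambda$, and Lemma 2 applies. □

For sorted chains we use a known result.

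**Lemma 4** (Frederickson [7]; Fournier and Vigneron [6])**.** *Suppose that the contiguous parts of a sequence of length $N$ have non-negative costs, that the empty part costs zero, and that extending a part never lowers its cost. If each cost can be evaluated in constant time, then the minimum, over all divisions into at most $p$ contiguous parts, of the largest cost can be computed in $O(N)$ time.*

After computing prefix sums, this gives the optimal value of a sorted chain in $O(N)$ time. We need the linear bound only for the case $N\le M$ in Section 4.2. Elsewhere the $O(N\log N)$ method of [5] would do.

## 3. The decision problem

A *bucketing* of a chain divides its items into groups that are consecutive in key order. The groups, called *buckets*, are listed in order, but each is stored as an unsorted list. The cuts that delimit buckets are *boundaries*.

Suppose there are $m$ buckets, each of size at most $\beta$. In $O(N)$ time we record every boundary $t$ together with $A(t)$, $B(t)$ and, if $t>0$, the key of $e_t$.

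**Lemma 5.** *Each of the following takes $O(\beta+\log m)$ time: finding $e_t$, $A(t)$ and $B(t)$ from $t$; and finding the next greedy or strict greedy cut from the current one.*

**Proof.** For the first task, find the bucket by binary search and use linear-time selection [4] inside it.

The greedy cut after $s$ is the larger of $s$ and the last $t$ with $A(t)\le\lambda+B(s)$. Since $A$ is non-decreasing, a binary search over the boundaries confines this $t$ to one bucket. Split that bucket at its median key, add up the weights in the lower half, and continue in the half that contains $t$. This takes $O(\beta)$ time in total. The strict case is the same. □

By Lemma 2, $\lambda\ge\lambda^*$ holds exactly when $g_p(\lambda)=N$. Likewise, $\lambda\le\lambda^*$ holds exactly when $\lambda=0$ or $g_p^<(\lambda)<N$. We therefore have the following.

**Theorem 1.** *Given $m$ buckets of size at most $\beta$, and after $O(N)$ preprocessing time, any $\lambda\ge0$ can be compared with $\lambda^*$ in $O(p(\beta+\log m))$ time. If $\lambda\ge\lambda^*$, a $p$-partition of $N$ of cost at most $\lambda$ is found within the same bound.*

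## 4. The optimization problem

### 4.1. An $O(n\log(k+1))$ time algorithm

**Lemma 6.** *The optimal value of an unsorted chain of $N$ items for $P\ge2$ pieces can be computed in $O(N\log P)$ time and $O(N)$ space.*

**Proof.** Let $m$ be the least power of two with $m\ge32P^3$. Since $32P\ge30+18\log P$, we have

$$m/\log m\ge 6P^2. \tag{1}$$

The number $m$ stays fixed throughout the recursion. We describe a procedure $\mathrm{Solve}(S,p)$ that returns the optimal value $\lambda^*$ of a chain $S$ for $p\le P$ pieces. Below, $N$ denotes the size of $S$.

If $N\le m^2$, sort $S$ and apply Lemma 4. This takes $O(N\log m)$ time. Otherwise, $\log m$ rounds of median splitting produce $m$ buckets of size at most $2N/m$, again in $O(N\log m)$ time. Let their boundaries be $0=y_0<\dots<y_m=N$, and let $Z$ initially be the set of boundaries.

We now perform rounds $j=1,\dots,p-1$. Before round $j$, the set $Z$ will contain $g_i(\lambda^*)$ for all $i<j$. Round $j$ uses binary search to find the largest $u\in\{0,\dots,m-1\}$ with $y_u\le g_j(\lambda^*)$. To test this inequality for some $u\ge1$, compute

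$$\mu=\mathrm{Solve}\bigl(S[Z\cap[0,y_u]],\,j\bigr)$$

and compare $\mu$ with $\lambda^*$ by Theorem 1. By Lemma 3, the inequality holds exactly when $\mu\le\lambda^*$. Having found $u$, add all cuts between $y_u$ and $y_{u+1}$ to $Z$. Now $Z$ contains $g_j(\lambda^*)$.

After the last round, $Z$ contains an optimal partition, namely the greedy one. We return $\mathrm{Solve}(S[Z],p)$, which equals $\lambda^*$.

To form a contraction, we copy the buckets chosen so far and replace every other bucket by a single item. No sorting is needed, and the time is proportional to the size of the result. Since $m<N/m$, that size is at most

$$m+2PN/m\le3PN/m.$$

There are at most $P\log m$ recursive calls. By (1), their sizes add up to at most $3P^2(\log m)N/m\le N/2$. There are also at most $P\log m$ uses of Theorem 1. Each takes $O(PN/m)$ time, so by (1) they take $O(N)$ time together.

Thus a call spends $O(N\log m)$ time outside its recursive calls, and the total input size at least halves at each level of the recursion. The total time is $O(N\log m)=O(N\log P)$, and the space is $O(N)$. □

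Once $\lambda^*$ is known, we compute the greedy cuts from the top-level buckets, or from the sorted list if $N\le m^2$. Lemma 1 turns them into splitters.

**Theorem 2.** *The interval splitting problem for $n$ unsorted weighted intervals can be solved deterministically in $O(n\log(k+1))$ time and $O(n)$ space.*

### 4.2. A reduction to $k^{1+o(1)}$ quantiles

We now reduce the number of buckets from about $k^3$ to almost $k$, and make all work other than bucketing linear. Let $p=k+1$ and put

$$\ell=\lceil5\log p\rceil+1,\qquad d=\Bigl\lceil\sqrt{\log p/\log\ell}\,\Bigr\rceil,\qquad \rho=2^{\lceil(\log p)/d\rceil},$$

$$M_0=p\,\rho\,\ell^{\,d+1},\qquad M=M_0\lceil\log p\rceil .$$

Then $\rho\ge2$, $\rho^d\ge p$ and $M=O(p^2)$. For $k\ge4$ we have

$$M=k\cdot2^{O(\sqrt{\log k\log\log k})}. \tag{2}$$

Suppose that we are given a bucketing with buckets of size $O(1+N/M)$. If $N\le M$, the buckets have constant size. We then sort them and apply Lemma 4, in $O(N)$ time.

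So assume $N>M$. By merging neighbouring buckets, we may assume that there are $O(M)$ buckets, each of size $O(N/M)$. Set

$$\sigma=N/M_0 .$$

Then $\sigma\ge\log p$ and $\sigma=\Omega(N/p^2)$, and each operation of Lemma 5 takes $O(\sigma)$ time. Our budget is $O(M_0)$ operations of this cost.

We measure positions on a grid of ranks. Let

$$\gamma=\lceil N/p^4\rceil,\qquad U=\lfloor N/\gamma\rfloor\le p^4,\qquad u_j(\lambda)=\lfloor g_j(\lambda)/\gamma\rfloor .$$

For $0\le u\le U$, *window* $u$ consists of the cuts from $\gamma u$ to $\min\{\gamma(u+1),N\}$. Thus $g_j(\lambda)$ lies in window $u_j(\lambda)$.

For $0\le j\le k$, a *$j$-cell* is a maximal set of values $\lambda\ge0$ on which $u_1(\lambda),\dots,u_j(\lambda)$ are all constant. By Lemma 2, each $u_i$ is a non-decreasing, right-continuous step function. Hence the $j$-cells are intervals $[\alpha,\alpha')$ that partition $[0,\infty)$, and the $(j+1)$-cells refine the $j$-cells. The only $0$-cell is $[0,\infty)$.

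The *record* of a $j$-cell stores $\alpha$, $\alpha'$ and its $j$ windows. For each window it holds the items between the two end cuts, unsorted, together with $A$, $B$ and the key at each end cut. The windows form a linked list, so a record shares all but its last window with the record of the enclosing $(j-1)$-cell.

**Lemma 7.** *Given the record of a $j$-cell $W$, each of the following takes $O(\sigma)$ time.*

*(a) Appending a specified window.*

*(b) Computing $g_j(\lambda)$ for a given $\lambda\in W$.*

*(c) Given a cut $y$ that is $N$ or a multiple of $\gamma$, computing a number $\mu_W(y)$ such that, for all $\lambda\in W$, we have $g_{j+1}(\lambda)\ge y$ if and only if $\lambda\ge\mu_W(y)$.*

**Proof.** For (a), locate the two end cuts by Lemma 5 and copy the items between them. This takes $O(\sigma+\gamma)=O(\sigma)$ time.

Suppose first that $\gamma=1$. Then $g_j$ has a constant value $s$ on $W$, which can be read from the record. This gives (b). For (c), take $\mu_W(y)=0$ if $y\le s$, and $\mu_W(y)=c(s,y)$ otherwise.

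Now suppose that $\gamma\ge2$. Then $\gamma\le2N/p^4$, so $p\gamma\log p=O(\sigma)$. For (b), compute $g_1(\lambda),\dots,g_j(\lambda)$ in turn. Each lies in a known stored window, where the median search of Lemma 5 finds it in $O(\gamma)$ time.

For (c), take $\mu_W(0)=0$. If $y>0$, let $Z$ consist of $0$, $y$ and all cuts up to $y$ in the stored windows. The windows are stored in order, and none has $y$ strictly inside it. Hence $S[Z]$ has $O(p\gamma)$ items and can be built in $O(p\gamma+\sigma)$ time. Let $\mu_W(y)$ be its optimal value for $j+1$ pieces, which Lemma 6 computes in $O(p\gamma\log p)$ time. (For one piece the value is immediate.) Every $\lambda\in W$ satisfies the hypothesis of Lemma 3, so $\mu_W(y)$ has the required property. □

The main step is the next lemma, whose proof we postpone to Section 4.4.

**Lemma 8.** *The record of the $k$-cell containing $\lambda^*$ can be computed in $O(M_0\sigma)=O(N)$ time.*

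Let $W=[\alpha,\alpha')$ be this cell. By Lemma 2, $\lambda^*$ is the least $\lambda$ with $g_{k+1}(\lambda)=N$. Since $\lambda^*\in W$, Lemma 7(c) gives

$$\lambda^*=\max\{\alpha,\mu_W(N)\}.$$

One more greedy run, in $O(p\sigma)=O(N)$ time, produces the splitters. We have obtained the following reduction.

**Theorem 3.** *Let $M=M(k)$ be as above, so that (2) holds. Given a bucketing of the endpoints with buckets of size $O(1+n/M)$, the interval splitting problem can be solved deterministically in $O(n)$ time.*

### 4.3. Computing the buckets

With comparisons, we build the buckets by regular sampling [16]. We include the argument in order to track the leading constant.

**Lemma 9.** *For any integer $M\ge2$, a bucketing with buckets of size $O(1+N/M)$ can be computed in $O(N\log M)$ time with at most $N\log M+N\log\log M+O(N)$ comparisons.*

**Proof.** Let $s=\lceil\log M\rceil$. Divide the items arbitrarily into $q=\lceil N/(sM)\rceil$ runs of length at most $sM$, and mergesort each run. This uses at most $N\lceil\log(sM)\rceil$ comparisons. If $q=1$, we are done.

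Otherwise, take every $s$-th item of each run as a sample. There are at most $N/s$ samples. In $O(N)$ time, $s$ rounds of median splitting divide them into fewer than $2M$ consecutive groups, each with at most $q$ samples. Use the maxima of the non-empty groups as pivots. Merging the pivots with each run distributes all items into buckets in $O(N)$ further time.

A bucket that has $t$ samples from a run has fewer than $(t+1)s$ items from that run. Summing over the runs, its size is at most $2qs\le4N/M$. □

Since $N=2n$, Lemma 9, Theorem 3 and (2) give the following.

**Corollary 1.** *For $k\ge4$, the interval splitting problem can be solved deterministically in $O(n\log k)$ time with at most*

$$2n\log k+O\bigl(n\sqrt{\log k\log\log k}\bigr)$$

*comparisons, counting those between weights as well as those between coordinates.*

Next consider the standard word RAM, with multiplication and word length at least $\log n$. Assume that coordinates and weights are integers occupying $O(1)$ words. Then keys and sums of weights also occupy $O(1)$ words, and arithmetic on them takes constant time. We use the splitting lemma of Han and Thorup.

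**Lemma 10** ([11])**.** *On the word RAM, $x$ distinct integers can be divided deterministically, in $O(x)$ time and space, into an ordered list of consecutive groups of size at most $\sqrt x$.*

**Corollary 2.** *Let $0<\varepsilon\le1$ and $k\le n^{1-\varepsilon}$. For integer input on the word RAM, the interval splitting problem can be solved deterministically in $O(n\log(2/\varepsilon))$ time. The implied constant does not depend on $\varepsilon$.*

**Proof.** Start with one bucket, and repeatedly apply Lemma 10 to all buckets until their sizes are at most $2+N/M$. Then apply Theorem 3. Each round takes $O(n)$ time, and after $i$ rounds the sizes are at most $N^{2^{-i}}$. We may assume that $n$ exceeds a suitable absolute constant.

If $\varepsilon\ge(\log n)^{-1/3}$, then (2) gives $M\le n^{1-\varepsilon/2}$. After $\lceil\log(4/\varepsilon)\rceil$ rounds the sizes are at most $(2n)^{\varepsilon/4}\le n^{\varepsilon/2}\le N/M$.

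If $\varepsilon<(\log n)^{-1/3}$, then $O(\log\log n)=O(\log(2/\varepsilon))$ rounds reduce all sizes to at most 2. □

### 4.4. Proving Lemma 8

An *initial part* of a cell $W=[\alpha,\alpha')$ is a set $D\subseteq W$ such that $\alpha\in D$, and $[\alpha,\lambda]\subseteq D$ for every $\lambda\in D$. A cell inside $W$ meets $D$ exactly when its left endpoint is in $D$.

We define a procedure $\mathrm{Find}(W,h,D)$. Its arguments are the record of a $j$-cell $W$, an integer $h\ge1$ with $j+h\le k$, and an initial part $D$ of $W$. The set $D$ is given by a test that decides, in $O(h\sigma)$ time, whether a value $\lambda\in W$ is in $D$. The procedure returns the record of the rightmost $(j+h)$-cell in $W$ that meets $D$.

The cell sought in Lemma 8 is $\mathrm{Find}([0,\infty),\,k,\,[0,\lambda^*])$. For this call, Theorem 1 supplies the test.

**The case $h=1$.** For $0\le u\le U$, let $\alpha_u=\max\{\alpha,\mu_W(\gamma u)\}$, and let $\alpha_{U+1}=\infty$. For $\lambda\in W$, we have $u_{j+1}(\lambda)\ge u$ exactly when $\lambda\ge\alpha_u$. Consequently, $\alpha_u\in D$ if and only if some $\lambda\in D$ has $u_{j+1}(\lambda)\ge u$.

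This condition holds for $u=0$ and is monotone in $u$. To check it, we verify that $\alpha_u<\alpha'$ and then apply the test for $D$. Binary search finds the largest $u$ for which it holds, and the answer is the cell

$$[\alpha_u,\ \min\{\alpha',\alpha_{u+1}\})$$

with window $u$ appended. By Lemma 7, the time is $O(\ell\sigma)$.

**The case $h>1$.** Write $h=h_1+\dots+h_q$, where $q=\min\{\rho,h\}$ and $1\le h_i\le\lceil h/\rho\rceil$. Put $j_i=j+h_1+\dots+h_i$, and let $W_i$ be the rightmost $j_i$-cell in $W$ that meets $D$. Because cells are nested intervals, $W=W_0\supseteq W_1\supseteq\dots\supseteq W_q$. The answer is $W_q$.

Suppose that $W_{i-1}$ is known. For $\lambda\in W_{i-1}$, define

$$\Phi(\lambda)=\sum_{t=j_{i-1}+1}^{j_i}u_t(\lambda).$$

Every summand is non-decreasing. Therefore $\Phi$ is constant on each $j_i$-cell in $W_{i-1}$ and increases strictly from one such cell to the next. We can evaluate $\Phi$ in $O(h_i\sigma)$ time, by Lemma 7(b) followed by $h_i$ greedy steps.

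Let $v_0$ be the value of $\Phi$ at the left endpoint of $W_{i-1}$. For each integer $v$ with $v_0\le v\le h_iU$, the set

$$D_v=\{\lambda\in W_{i-1}:\Phi(\lambda)\le v\}$$

is an initial part of $W_{i-1}$ with a test of cost $O(h_i\sigma)$. Hence

$$V_v=\mathrm{Find}(W_{i-1},h_i,D_v)$$

is a valid recursive call. This call uses the test for $D_v$, and never the more expensive test for $D$.

As $v$ increases, $V_v$ moves weakly to the right. Every $j_i$-cell in $W_{i-1}$ occurs as some $V_v$, namely when $v$ is the value of $\Phi$ on that cell. The cell $V_{v_0}$ is the leftmost one, and it meets $D$. It follows that $W_i=V_v$ for the largest $v$ such that the left endpoint of $V_v$ lies in $D$.

There are at most $h_iU+1\le p^5$ values of $v$. Binary search therefore finds $W_i$ with at most $\ell$ recursive calls and at most $\ell$ tests for $D$.

**Running time.** In both cases, a call with parameter $h$ spends $O(\rho\ell h\sigma)$ time outside its recursive calls. The parameters of those recursive calls add up to at most $\ell h$, and each is at most $\lceil h/\rho\rceil$. Since $k\le\rho^d$, the recursion has depth at most $d$. The parameters at depth $i$ add up to at most $\ell^ik$. The total time is thus

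$$O\Bigl(\sum_{i=0}^{d}\rho\,\ell\cdot\ell^{\,i}k\,\sigma\Bigr)=O(\rho\,\ell^{\,d+1}p\,\sigma)=O(M_0\sigma).$$

This proves Lemma 8. □

## 5. Lower bounds

We first show that Theorem 2 is tight. We use Ben-Or's theorem [2]: there are constants $c_1,c_2>0$ such that an algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $K$ connected components has depth at least $c_1\log K-c_2m$.

**Theorem 4.** *For $n\ge2$ and $1\le k\le2n$, every algebraic computation tree that computes $C_{opt}$ has depth $\Omega(n\log(k+1))$. This holds even for intervals of unit length with weights in $\{0,1\}$.*

**Proof.** First let $k<n$. Put $p=k+1$, $t=\lfloor n/p\rfloor$ and $m=tp\ge n/2$. Give weight 1 to the intervals $[z_i,z_i+1]$ for $1\le i\le m$. The remaining intervals are fixed and have weight 0. Let $V\subseteq\mathbb R^m$ be the set of vectors $z$ with $C_{opt}\le t$.

Let $z\in V$. In an optimal solution with $k$ splitters, the $p$ costs add up to at most $m$, and each interval meets at least one segment. So each of the $m$ intervals meets exactly one segment, and each segment meets exactly $t$ of them. The indices therefore fall into an ordered list of $p$ groups of size $t$, with $z_i+1\le z_j$ whenever the group of $i$ precedes the group of $j$. Conversely, these inequalities imply $z\in V$.

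Thus $V$ is a union of non-empty closed convex sets, one for each ordered grouping, and these sets are pairwise disjoint. Hence $V$ has $m!/(t!)^p\ge(p/3)^m$ components. Ben-Or's theorem gives the claim once $p$ exceeds a constant.

For smaller $p$, take $z\in V$ in which the intervals of each group coincide. Moving any single interval onto another group takes $z$ out of $V$. The computation on $z$ must therefore use all $m$ coordinates, so it has length $\Omega(n)$.

Finally, for $n$ intervals of weight 1 and any $k\ge n-1$, the condition $C_{opt}\le1$ says that their interiors are disjoint. So the bound for $k=n-1$ also covers $n\le k\le2n$. □

Next we show that the leading constant of Corollary 1 is tight. A *comparison tree* for unit weights compares two endpoint coordinates at each internal node. Each leaf reports $C_{opt}$ and an optimal list of at most $k$ splitters, given as endpoints in increasing order. On unit weights, our algorithm is such a tree.

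**Theorem 5.** *For $16\le k\le n/2$, every such comparison tree has depth at least $2n\log k-O(n\log\log k)$.*

**Proof.** Let $\Lambda=\lceil n/\log k\rceil$ and $m=n-\Lambda$. Then $m\ge n/2\ge k$. Write $m=n_1+\dots+n_k$ with the parts as equal as possible, so that $1\le n_i\le2m/k\le\Lambda$.

Consider sequences $S_0,\dots,S_k$ of $\Lambda$-element sets of interval indices, in which $S_i$ arises from $S_{i-1}$ by replacing $n_i$ members with indices not used before. There are at least $m!/\prod_i n_i!$ ways to choose the entering indices. For each of these, there are $\prod_i\binom{\Lambda}{n_i}$ ways to choose the leaving indices. The number of sequences is therefore at least

$$\Bigl(\frac k6\Bigr)^{m}\Bigl(\frac{k}{2\log k}\Bigr)^{m}=2^{\,2n\log k-O(n\log\log k)}. \tag{3}$$

For each sequence, build an input with distinct coordinates in the following order. The left endpoints of $S_0$ come first. Then, for $i=1,\dots,k$, come the right endpoints of $S_{i-1}\setminus S_i$, followed by the left endpoints of $S_i\setminus S_{i-1}$. The right endpoints of $S_k$ come last.

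There are points $q_0<\dots<q_k$, none of them an endpoint, such that $q_i$ lies in exactly the intervals of $S_i$. Splitting at the last right endpoint of each $S_{i-1}\setminus S_i$ has cost $\Lambda$, so $C_{opt}=\Lambda$. A segment containing two of the $q_i$ costs more than $\Lambda$. Hence an optimal solution at endpoints uses $k$ splitters $x_1<\dots<x_k$, and its segment $(x_i,x_{i+1})$ meets exactly the intervals of $S_i$. Here $x_0=-\infty$ and $x_{k+1}=+\infty$.

We claim that the leaf reached by this input determines the sequence. Let $\preceq$ be the partial order on the endpoints generated by the comparisons on the path to the leaf and by the relations $l_j\prec r_j$. Every linear extension of $\preceq$ is a valid input that reaches the same leaf. In particular, $x_1\prec\dots\prec x_k$. Regard $x_0$ and $x_{k+1}$ as a least and a greatest element, and define

$$T_i=\{\,j: r_j\not\preceq x_i\ \text{ and }\ x_{i+1}\not\preceq l_j\,\}.$$

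This set depends only on the leaf, and it contains $S_i$.

Some linear extension lists all elements $\preceq x_i$ first and all elements $\succeq x_{i+1}$ last. In that extension, every interval of $T_i$ meets $(x_i,x_{i+1})$. The leaf reports the cost $\Lambda$, so $|T_i|\le\Lambda$. Hence $T_i=S_i$, which proves the claim.

On inputs with distinct coordinates each comparison has two outcomes. The depth is therefore at least the logarithm of (3). □
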